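\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{fullpage,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}

\def\epsilon{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mscan}{\mathcal{M}_{\mathrm{Scan}}}
\newcommand{\Mrnd}{\mathcal{M}_{\mathrm{Random}}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\far}{\mathsf{far}}

\begin{document}

\title{On systematic scan for sampling $H$-colourings of trees:\\
an undecidable dichotomy}
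\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed connected graph $H$, a systematic scan with blocks of
constant size is known to sample uniform $H$-colourings of the $n$-vertex
path in $O(\log n)$ scans. We show that on trees of bounded degree the
connected graphs $H$ split into two families. For $H$ in the first
family, a scan with blocks of constant radius mixes in polynomial time,
in any order, on all trees of any fixed maximum degree. For $H$ in the
second family and every $\eta>0$, there are trees of degree bounded in
terms of $H$ and $\eta$ on which every Markov chain whose updates
preserve the uniform distribution and recolour at most $n^{1-\eta}$ sites
needs $\exp(n^{1-\eta})$ updates to mix. No weights or boundary
conditions are involved. The first family consists of those $H$ for which
an auxiliary graph, defined by counting colourings of rooted trees, is
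dismantlable. It contains all connected regular graphs, whereas the
second family contains $K_{1,2,3}$ and almost all simple graphs. Finally,
we prove that no algorithm can decide to which family a given graph
(possibly with loops) belongs.
\end{abstract}

\section{Introduction}

Let $H=(C,E)$ be a fixed graph, possibly with loops, whose vertices we
call \emph{colours}. An \emph{$H$-colouring} of a graph $G$ gives a colour
to each vertex, or \emph{site}, of $G$ so that neighbouring sites receive
colours that are adjacent in $H$. Proper colourings, independent sets and
the configurations of the Widom--Rowlinson and Beach models all arise in
this way. The central results of the subject are dichotomies which cover
every $H$ at once, such as those of Hell and
Ne\v{s}et\v{r}il~\cite{HN} for deciding whether an $H$-colouring exists and
of Dyer and Greenhill~\cite{DG} for counting $H$-colourings.

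It is natural to ask for results of the same generality about sampling by
local Markov chains. Such a chain repeatedly recolours a small block of
sites, and the blocks are either chosen at random or visited in a fixed
order. The latter kind of chain is a \emph{systematic scan}. When $G$ is a
path every $H$ behaves well. Dyer, Goldberg and Jerrum~\cite{DGJ} gave
polynomial bounds for single-site updates, and Pedersen~\cite{Ped} proved
that, for every connected $H$, a scan with blocks of constant size mixes
in $O(\log n)$ scans. At the other extreme Cooper, Dyer and
Frieze~\cite{CDF}, extending work of Dyer, Frieze and Jerrum~\cite{DFJ},
showed for a wide family of $H$ that there are regular graphs $G$ of
bounded degree on which all local chains are exponentially slow.

Trees of bounded degree are the next case after the path, and the known
results for them are positive. Berger, Kenyon, Mossel and
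Peres~\cite{BKMP} bounded the relaxation time of several standard models
in terms of cut-width, which gives polynomial mixing on these trees. They
also obtained a polynomial bound on \emph{complete} $b$-ary trees for
ergodic dynamics with arbitrary hard constraints. Lucier and
Molloy~\cite{LM} proved polynomial mixing for proper $q$-colourings,
$q\ge4$, of all trees of bounded degree. The exponent of the polynomial
has to grow with the degree~\cite{GJK,LM}, although optimal mixing on
complete trees can be recovered from suitable decay of
correlations~\cite{MSW,SZ}. One might therefore expect that, once the
blocks are large enough, every $H$ mixes in polynomial time on trees of
bounded degree.

We show that this fails for almost every $H$, and we characterise the
graphs for which it holds. For these graphs, which we call \emph{fluid},
a block scan mixes in polynomial time in any order. For all other graphs,
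which we call \emph{freezing}, there are trees of bounded degree on which
every local chain takes nearly exponential time. This happens with the
uniform distribution and a free boundary, in a setting where exact
sampling by dynamic programming is easy.

The characterisation uses dismantlability. Brightwell and
Winkler~\cite{BW} showed that dismantlability of $H$ governs properties
which are required for all graphs $G$ and all boundary conditions, such
as connectivity of the set of colourings and the absence of frozen
colourings; see also Brice\~no, Bulatov, Dalmau and Larose~\cite{BBDL}.
Dismantlability of $H$ is not the answer to our question. Neither the
triangle nor the complete tripartite graph $K_{1,2,3}$ is dismantlable,
and the second is obtained from the first by duplicating colours, yet the
first is fluid and the second is freezing. What matters is which colours
a tree is able to favour by its shape alone. We prove that this
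dependence on counting cannot be replaced by an effective test: in
contrast to the classifications in~\cite{HN,DG,BW}, ours is undecidable.

Section~\ref{sec:select} develops the characterisation.
Sections~\ref{sec:fluid} and~\ref{sec:freezing} prove the two halves of
the dichotomy, and Section~\ref{sec:undec} proves undecidability.

\subsection{Preliminaries and statement of results}

Throughout, $H=(C,E)$ is finite and connected and has at least one edge.
We write $q=|C|$ and let $A$ be the adjacency matrix of $H$. If $H$ is
bipartite then its \emph{classes} are its two sides, which are
\emph{opposite} to each other. Otherwise $C$ is the only class and is
opposite to itself. Put $s=4q+1$. Any two colours in opposite classes are
joined by a walk of length exactly $s$ \cite[Lemmas 15 and 16]{Ped}.

Let $T$ be a tree with site set $V$ and $|V|=n$. If $H$ is not bipartite,
the state space $\Omega$ is the set of all $H$-colourings of $T$. If $H$
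is bipartite we follow \cite{DGJ,Ped} and let $\Omega$ be either of the
two sets obtained by fixing the class of the colour of one site. In both
cases each site takes its colours from a single class. Let $\pi$ be the
uniform distribution on $\Omega$. For a Markov chain $\M$ on $\Omega$,
$\Mix(\M,\epsilon)$ is the least number of steps after which the total
variation distance from $\pi$ is at most $\epsilon$ for every initial
state. A \emph{heat-bath move} on $\Lambda\subseteq V$ resamples the
colours on $\Lambda$ from $\pi$, conditioned on all other colours.

\begin{defn}
For $v\in V$ let $\Theta_v$ be the set of sites within distance $2s$
of~$v$. One step of $\Mscan$ performs heat-bath moves on the $n$ blocks
$\Theta_v$ in an arbitrary fixed order. One step of $\Mrnd$ performs a
heat-bath move on one block chosen uniformly at random.
\end{defn}

Our lower bound applies to the following much larger family of chains,
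modelled on the cautious chains of \cite{DFJ,CDF}. They need not be
reversible.

\begin{defn}
A Markov chain $\M$ is \emph{$r$-cautious} if each step consists of a
fixed sequence of $\ell$ \emph{updates}, each of which is a transition
matrix on $\Omega$ that preserves $\pi$ and never recolours more than $r$
sites. The number of updates that $\M$ \emph{needs to mix} is
$\ell\cdot\Mix(\M,1/4)$.
\end{defn}

For a rooted tree $T$, of any degree, let $h_T(c)$ be the number of
$H$-colourings of $T$ in which the root has colour $c$. We call the
positive function $h_T$ on $C$ a \emph{tree vector}. If $T_w$ denotes the
subtree rooted at $w$, then
\begin{equation}\label{eq:rec}
h_T=\prod_{w\text{ a child of the root}}Ah_{T_w},
\end{equation}
where the product is pointwise. Thus the tree vectors form the smallest
set that contains $\one$ and is closed under products and under
$h\mapsto Ah$.

Two colours of the same class are \emph{equivalent} if every tree vector
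takes the same value on both, and we call the equivalence classes
\emph{cells}. The cells can be computed by degree refinement
(Lemma~\ref{lem:cells}). Two cells, possibly equal, are adjacent if an
edge of $H$ joins them. A cell $a$ is \emph{selectable} if there is a tree
vector whose set of maximisers, within the class of $a$, is exactly $a$.
Such a tree vector is a \emph{selector} for $a$. Let $K(H)$ be the graph
of selectable cells. Its vertices inherit their classes from $H$.

If $u\ne w$ are vertices of the same class in a graph and every neighbour
of $u$ is a neighbour of $w$, then deleting $u$ is a \emph{fold}. Sending
$u$ to $w$ is then a \emph{retraction}, by which we mean a
class-preserving homomorphism onto an induced subgraph that fixes this
subgraph pointwise. A graph is \emph{dismantlable} if some sequence of
folds leaves a single vertex in each class.

\begin{defn}
The graph $H$ is \emph{fluid} if $K(H)$ is dismantlable, and
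\emph{freezing} otherwise.
\end{defn}

Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let $H$ be a fixed connected graph.
\begin{enumerate}[(i)]
\item Suppose that $H$ is fluid. For every $\Delta$ there is a constant
$\kappa=\kappa(H,\Delta)$ such that, on every tree with $n\ge2$ sites and
maximum degree at most $\Delta$, both $\M=\Mscan$ and $\M=\Mrnd$ satisfy
\[
\Mix(\M,\epsilon)\le n^{\kappa}\log\epsilon^{-1}
\qquad(0<\epsilon\le1/2).
\]
\item Suppose that $H$ is freezing. For every $\eta\in(0,1)$ there is a
constant $\Delta=\Delta(H,\eta)$ such that, for all sufficiently large
$n$, there is a tree with $n$ sites and maximum degree at most $\Delta$
on which every $n^{1-\eta}$-cautious chain needs at least
$\exp(n^{1-\eta})$ updates to mix.
\end{enumerate}
\end{thm}

The lower bound has the right form. For a fixed degree the exponent of
$n$ always stays below $1$.

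\begin{thm}\label{thm:general}
For every connected $H$ and every $\Delta$ there is a $\delta>0$ such
that, on trees with $n$ sites and maximum degree at most $\Delta$, both
$\M=\Mscan$ and $\M=\Mrnd$ satisfy
$\Mix(\M,1/4)\le\exp(O(n^{1-\delta}))$.
\end{thm}

Many graphs can be classified without finding their selectable cells.

\begin{thm}\label{thm:examples}
Let $H$ be connected.
\begin{enumerate}[(i)]
\item If $H$ is regular or dismantlable then it is fluid.
\item If $H$ is not bipartite and no edge or loop of $H$ lies inside a
cell, then $H$ is freezing. In particular, the proportion of simple
graphs on $q$ labelled vertices that are connected and freezing tends to
$1$ as $q\to\infty$.
\item A complete multipartite graph with at least three parts is freezing
if and only if its parts have pairwise different sizes.
\end{enumerate}
\end{thm}

\begin{rem*}
A uniform $K_{N,N+1,N+2}$-colouring is a proper $3$-colouring with
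activities $N$, $N+1$ and $N+2$, together with an independent choice
inside the part at each site. So polynomial mixing for $3$-colourings of
bounded-degree trees is destroyed by an arbitrarily small perturbation of
the activities which is the same at every site.
\end{rem*}

The definition of a selectable cell quantifies over all trees. Our last
theorem shows that no decidable criterion can take its place.

\begin{thm}\label{thm:undec}
There is no algorithm which, given a finite connected graph $H$ with
loops allowed, decides whether $H$ is fluid or freezing.
\end{thm}

\begin{rem*}
Theorem~\ref{thm:main} classifies each $H$ over all degree bounds
together, and it does not locate the least degree at which a freezing
graph becomes slow. Its first part, like the results of \cite{Ped},
concerns block updates. We claim no upper bound for single-site updates.
\end{rem*}

\subsection{Review of proof techniques}

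We use one standard tool for each half of Theorem~\ref{thm:main}, and we
include their short proofs. Constants implied by $O(\cdot)$ depend only on
$H$ and on the degree bound $\Delta$, which we may take to be at
least~$2$.

\subsubsection{Variance inequalities}

The heat-bath move on $\Lambda$ acts on $L^2(\pi)$ as an orthogonal
projection $P_\Lambda$, namely conditional expectation given the colours
outside $\Lambda$. Put $\D_\Lambda(f)=\|f-P_\Lambda f\|^2$. This quantity
increases with $\Lambda$, and $\D_V(f)=\Var_\pi(f)$. If
$\Lambda_1,\dots,\Lambda_k$ are disjoint and no edge joins two of them,
then they are conditionally independent given the remaining sites. Their
projections therefore commute and multiply to the projection for the
union, which gives
\begin{equation}\label{eq:subadd}
\D_{\Lambda_1\cup\dots\cup\Lambda_k}(f)\le\sum_i\D_{\Lambda_i}(f).
\end{equation}
The part of the next lemma that concerns the scan is the detectability
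lemma, with the proof of Anshu, Arad and Vidick~\cite{AAV}.

\begin{lem}\label{lem:mix}
Let $T$ have maximum degree at most $\Delta$ and let $\tau\ge1$. If
$\Var_\pi(f)\le\tau\sum_v\D_{\Theta_v}(f)$ for all $f$, then
$\Mix(\M,\epsilon)=O(\tau n^2\log\epsilon^{-1})$ for
$\M\in\{\Mscan,\Mrnd\}$ and $\epsilon\le1/2$.
\end{lem}

\begin{proof}
The transition matrix of $\Mrnd$ is positive semidefinite, so its norm on
functions of mean zero is at most $1-1/(n\tau)$.

Write the transition matrix of $\Mscan$ as $P_n\cdots P_1$. Each factor
commutes with all but at most $D=O(1)$ of the others. Let $f_0$ have mean
zero, and put $f_i=P_if_{i-1}$ and $d_i=\|f_i-f_{i-1}\|$, so that
$\sum_id_i^2=\|f_0\|^2-\|f_n\|^2$. Fix $j$ and follow $\|(I-P_j)f_i\|$ as
$i$ runs from $j$ to $n$. It starts at zero. At step $i$ it grows by at
most $d_i$, and it does not grow if $P_i$ commutes with $P_j$. By the
Cauchy--Schwarz inequality,
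\[
\|f_n\|^2\le\tau\sum_j\|(I-P_j)f_n\|^2
\le\tau D^2\left(\|f_0\|^2-\|f_n\|^2\right).
\]
So the squared norm of the scan on functions of mean zero is at most
$1-1/(\tau D^2+1)$.

A chain with norm $\rho$ on functions of mean zero is within distance
$\rho^t|\Omega|^{1/2}\le\rho^tq^{n/2}$ of $\pi$ after $t$ steps, and both
bounds follow.
\end{proof}

\subsubsection{Bottlenecks}

The following is a version of the argument used in \cite{DFJ,CDF}.

\begin{lem}\label{lem:bottle}
Let $\mathcal A,\mathcal B\subseteq\Omega$ with
$0<\pi(\mathcal A)\le1-1/q$. Suppose that every colouring outside
$\mathcal A$ and within Hamming distance $r$ of $\mathcal A$ lies in
$\mathcal B$. Then every $r$-cautious chain needs at least
\[
\frac{\pi(\mathcal A)}{2q\lceil\log_23q\rceil\,\pi(\mathcal B)}
\]
updates to mix.
\end{lem}

\begin{proof}
Start from $\pi$ conditioned on $\mathcal A$. Every update preserves
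$\pi$, so the distribution always remains below $\pi/\pi(\mathcal A)$. The
chain can leave $\mathcal A$ only by entering $\mathcal B$, and this
happens within $t$ updates with probability at most
$t\pi(\mathcal B)/\pi(\mathcal A)$. While this bound is at most $1/(2q)$,
the distance from $\pi$ is at least $1/(2q)$. It remains to apply the
standard inequality
$\Mix(\M,\epsilon)\le\lceil\log_2\epsilon^{-1}\rceil\Mix(\M,1/4)$
\cite[Section 4.5]{LP} with $\epsilon=1/(3q)$.
\end{proof}

\section{Selectable colours}\label{sec:select}

Recall that $K=K(H)$ is the graph of selectable cells. In this section we
put the definition of a fluid graph into the form used in the rest of the
paper, and then prove Theorem~\ref{thm:examples}. The first lemma is the
familiar connection between tree counts and degree refinement; see
Dvo\v{r}\'ak~\cite{Dv}. A partition of $C$ is \emph{equitable} if any two
colours in the same part have equally many neighbours in each part.

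\begin{lem}\label{lem:cells}
Some tree vector $g$ takes different values on any two cells of the same
class. The cells form the coarsest equitable partition that refines the
classes. In particular, if $a$ and $b$ are adjacent cells then every
colour in $a$ has a neighbour in $b$.
\end{lem}

\begin{proof}
Choose tree vectors $h_1,\dots,h_k$ which together separate the cells of
each class. Then $g=\prod_ih_i^{m_i}$ separates them whenever the vector
of positive integers $(m_i)$ avoids finitely many hyperplanes. On the
class of a cell $b$, the indicator $\one_b$ is a polynomial in $g$. On the
opposite class, $A\one_b$ is therefore a linear combination of the tree
vectors $A(g^j)$, and so it is constant on cells. Hence the partition into
cells is equitable. Conversely, \eqref{eq:rec} shows by induction that
tree vectors are constant on the parts of any equitable partition.
\end{proof}

The next lemma says that optimisation problems on trees can be solved
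using selectable cells only. Amplifying a preference by attaching many
copies of a gadget is a common device in this area; see for
example~\cite{DG,GKP}.

\begin{lem}\label{lem:select}
Let $B$ be a tree with state space $\Omega_B$, and let $f_v$ be a tree
vector for each site $v$ of $B$. Then $\Phi(x)=\prod_vf_v(x_v)$ attains
its maximum over $\Omega_B$ at a colouring all of whose colours lie in
selectable cells.
\end{lem}

\begin{proof}
The \emph{pattern} of a colouring is the list of the cells of its
colours. Take $g$ from Lemma~\ref{lem:cells}. Avoiding finitely many
hyperplanes again, choose positive integers $m_v$ such that
$\Psi(x)=\prod_vg(x_v)^{m_v}$ takes different values on different
patterns. For a large integer $M$, every maximiser of $\Phi^M\Psi$
maximises $\Phi$, and all these maximisers have the same pattern $(a_v)$.

Fix a site $v$ and an integer $N$. At each site $u$ of $B$ glue a rooted
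tree with vector $(f_u^Mg^{m_u})^N$, and root the result at $v$. On the
class of $v$ its tree vector is
\[
c\mapsto\sum_{x\in\Omega_B:\,x_v=c}\left(\Phi(x)^M\Psi(x)\right)^N.
\]
Divide by the largest term that occurs for any $c$ and let $N\to\infty$.
The value tends to zero outside $a_v$. It is at least $1$ at some colour
of $a_v$, and it is constant on $a_v$. For large $N$ we have a selector
for $a_v$.
\end{proof}

Taking $B$ to be an edge shows that $K$ has an edge and meets every
class. Taking each $f_v$ to be either a selector or $\one$ gives the
following statement.
\begin{itemize}
\item[$(*)$] If some colouring of a tree puts prescribed sites into
prescribed selectable cells, then so does a colouring that uses
selectable cells only.
\end{itemize}

For each selectable cell $a$ we now define subsets of the class of $a$ by
$S_0(a)=a$ and
\[
S_{k+1}(a)=\{c:\ c\text{ has a neighbour in }S_k(b)
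\text{ for every neighbour }b\text{ of }a\text{ in }K\}.
\]
Lemma~\ref{lem:cells} gives $S_0(a)\subseteq S_1(a)$, so these sets
increase with $k$. Fix $k_0\ge1$ after which none of them changes, and put
$S(a)=S_{k_0}(a)$. For $c$ in the class of $a$ we then have
\begin{equation}\label{eq:fix}
c\in S(a)\iff c\text{ has a neighbour in }S(b)
\text{ for every neighbour }b\text{ of }a\text{ in }K.
\end{equation}
Call a colour \emph{universal} if it lies in $S(a)$ for every selectable
cell $a$ of its class. By \eqref{eq:fix} every neighbour of a universal
colour is universal. As $H$ is connected, either all colours are
universal or none is. The second half of the next proof uses the frozen
tree of Brightwell and Winkler~\cite{BW}; see also
\cite[Lemma 2.8]{BBDL}.

\begin{lem}\label{lem:criterion}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item $H$ is freezing.
\item $K$ retracts onto a graph $R$ which admits no fold and has two
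vertices in the same class.
\item No colour is universal.
\end{enumerate}
Consequently, if $H$ is fluid then each $S(a)$ is the whole class of $a$.
\end{lem}

\begin{proof}
To get (b) from (a), fold $K$ for as long as possible.

To get (a) from (c), suppose that $K$ is dismantlable. Let $r_j$ be the
composition of the first $j$ folds of a dismantling. We show by induction
that $r_j(a)\subseteq S(a)$ for all $a$, the case $j=0$ being clear. If
$b$ is adjacent to $a$ in $K$ then $r_j(b)$ is adjacent to $r_j(a)$, and
hence to $r_{j+1}(a)$. So every colour of $r_{j+1}(a)$ has a neighbour in
$r_j(b)\subseteq S(b)$, and \eqref{eq:fix} completes the step. The last
$r_j$ is constant on each class, so there is a universal colour.

Finally assume (b), let $a\ne a'$ be vertices of $R$ in the same class,
and suppose that all colours are universal. Build a tree $B$ of depth
$k_0$ with labels in $R$ as follows. The root has label $a$, and a site of
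depth less than $k_0$ with label $b$ has one child labelled by each
neighbour of $b$ in $R$. Give the root a colour from
$a'\subseteq S_{k_0}(a)$. Working downwards, we can give each site of
depth $j$ and label $b$ a colour from $S_{k_0-j}(b)$. The root is now
coloured in $a'$ and each site of depth $k_0$ is coloured in its label.
By $(*)$ the same can be achieved with selectable cells only. Applying
the retraction gives a homomorphism $\psi:B\to R$ which sends the root to
$a'$ and agrees with the labels at depth $k_0$.

If $\psi$ agrees with the labels on all children of a site $v$ with label
$b$, then every neighbour of $b$ in $R$ is a neighbour of $\psi(v)$. Since
$R$ admits no fold, $\psi(v)=b$. So $\psi$ agrees with the labels
everywhere, and $a'=a$. This contradiction proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(i) If $H$ is regular then all tree vectors are constant, so $K$ has one
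vertex in each class. If $H$ is dismantlable, let $r_j$ be the composition
of the first $j$ folds of $H$. We claim that $r_j(c)\in S(a)$ whenever $a$
is selectable and $c\in a$. Indeed, for each neighbour $b$ of $a$ in $K$
the colour $c$ has a neighbour $c'\in b$, and $r_{j+1}(c)$ is adjacent to
$r_j(c')$. The claim follows from \eqref{eq:fix} by induction, and the
last $r_j$ provides a universal colour.

(ii) There is one class, and $K$ has an edge but no loop. So $K$ has no
homomorphism onto one of its vertices and is not dismantlable. Almost all
simple graphs are connected and not bipartite, and Babai, Erd\H{o}s and
Selkow~\cite{BES} showed that degree refinement separates all vertices of
almost all simple graphs. By Lemma~\ref{lem:cells} their cells are
singletons.

(iii) The cells are the unions of parts of equal size. If the sizes are
pairwise different then (ii) applies. If two parts have the same size
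then a colour in one of them has a neighbour in every cell. It lies in
every $S_1(a)$ and is therefore universal.
\end{proof}

\section{$H$-colourings of trees for fluid $H$}\label{sec:fluid}

Recall that $\Mscan$ and $\Mrnd$ update balls of radius $2s$. We will
bound their mixing times in terms of the largest bias that a subtree can
exert on its root. The \emph{spread} $\sigma(T)$ of a rooted tree $T$ is
the maximum of $\log(h_T(c)/h_T(c'))$ over colours $c,c'$ in the same
class. Let $\sigma_\Delta(n)$ be the largest spread of a rooted tree with
at most $n$ sites and maximum degree at most $\Delta$.

\begin{lem}\label{lem:spreadfluid}
If $H$ is fluid then $\sigma_\Delta(n)=O(1)$.
\end{lem}

\begin{proof}
Fix the class of the root of $T$, and let $B$ consist of the sites of
depth at most $k_0$. Put $f_v=h_{T_v}$ at depth $k_0$ and $f_v=\one$
elsewhere in $B$. Then $h_T(c)$ is the sum of $\Phi(x)=\prod_vf_v(x_v)$
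over the colourings $x$ of $B$ with root colour $c$. By
Lemma~\ref{lem:select}, the maximum $\Phi^*$ of $\Phi$ is attained at a
colouring whose cells $a_v$ are all selectable.

Let $c$ be any colour in the class of the root. By
Lemma~\ref{lem:criterion} it belongs to $S_{k_0}(a_{\mathrm{root}})$.
Working downwards from $c$, colour each site $v$ of depth $j$ from
$S_{k_0-j}(a_v)$. Each site $v$ of depth $k_0$ receives a colour in $a_v$,
so this colouring also has value $\Phi^*$. Hence
$\Phi^*\le h_T(c)\le q^{|B|}\Phi^*$, and $|B|=O(1)$.
\end{proof}

\begin{lem}\label{lem:spreadall}
For every $H$ and $\Delta$ there is a $\delta>0$ with
$\sigma_\Delta(n)=O(n^{1-\delta})$.
\end{lem}

\begin{proof}
Put $\zeta=(\Delta+1)^{-s}$. A tree with at most $1/\zeta$ sites has
spread $O(1)$, so let $T$ have $n>1/\zeta$ sites. Starting at the root
$v_0$, move $s$ times to a child with the largest subtree. This gives a
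path $v_0,\dots,v_s$ with $|T_{v_s}|\ge\zeta n$. Let $T_1,\dots,T_k$ be
the subtrees rooted at the other children of $v_0,\dots,v_{s-1}$. Then
$k\le s\Delta$ and $\sum_j|T_j|\le(1-\zeta)n$.

Fix the class of the root, and take maxima and minima over the classes
that this determines. Every root colour $c$ is joined by a walk of length
$s$ to a maximiser of $h_{T_{v_s}}$, so
\[
\max h_{T_{v_s}}\prod_j\min h_{T_j}\ \le\ h_T(c)\ \le\
q^{s+k}\max h_{T_{v_s}}\prod_j\max h_{T_j}.
\]
It follows that $\sigma(T)\le O(1)+\sum_j\sigma(T_j)$. For small enough
$\delta>0$, concavity gives
\[
\sum_j|T_j|^{1-\delta}\le(s\Delta)^\delta\big((1-\zeta)n\big)^{1-\delta}
\le(1-\zeta/2)\,n^{1-\delta},
\]
and the lemma follows by induction on $n$.
\end{proof}

We next split the tree recursively, in the spirit of \cite{BKMP,LM}. A
\emph{region} is a connected set $R$ of sites joined to $V\setminus R$ by
at most two edges. The endpoints of these edges in $R$ are its
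\emph{ports}. If there are two such edges, a site is \emph{admissible} if
it lies on the path between the ports. Otherwise every site of $R$ is
admissible. When $v$ is admissible, each component of $R\setminus\{v\}$ is
again a region.

\begin{lem}\label{lem:split}
Let $T$ have $n$ sites and maximum degree at most $\Delta$, and put
$\sigma=\sigma_\Delta(n)$. If $v$ is an admissible site of a region $R$
then, for all $f$,
\[
\D_R(f)\le e^{O(1+\sigma)}
\left(\D_{R\setminus\{v\}}(f)+\D_{\Theta_v}(f)\right).
\]
\end{lem}

\begin{proof}
Let the \emph{spine} $L$ be the union of the paths from $v$ to the ports,
together with $v$. It consists of at most two arms which meet only at $v$.
Each component of $R\setminus L$ is joined to the rest of $T$ by a single
edge, which leads to $L$. We call these components \emph{branches}, and
measure depth in a branch by distance from $L$. Let $L_0$ be the set of
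sites of $L$ at distance less than $s$ from $v$. Let $B$ consist of $L_0$
and the sites of depth less than $s$ in the branches attached to $L_0$.
Then $B\subseteq R\cap\Theta_v$ and $|B|=O(1)$.

Choose a reference colour in each class. Let $G$ be the event that, in
the branches attached to $L_0$, every site of depth $s$ has the reference
colour of its class. Fix the colours outside $R$, and call a colour
\emph{feasible} if it then has positive probability at $v$. We make two
observations.

First, given any colouring of $L$, the event $G$ has probability at least
$e^{-O(1+\sigma)}$. For each $u\in L_0$ choose a walk of length $s$ from
the colour of $u$ to the reference colour of the opposite class. Require
every site of depth $j\le s$ in a branch attached to $u$ to have the
colour reached by this walk after $j$ steps. These are $O(1)$
requirements and they imply $G$. If the parent of a branch site $w$ has
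colour $c$, then $w$ takes a given neighbour $c'$ of $c$ with probability
$h_{T_w}(c')/(Ah_{T_w})(c)\ge e^{-\sigma}/q$, where $T_w$ is the part of
the branch below $w$. This gives the bound.

Second, if $x\in G$ and $c$ is feasible, then $x$ can be changed inside
$B$ so that $v$ has colour $c$. If an arm of $L$ has a site at distance
$s$ from $v$, recolour the arm up to that site along a walk of length $s$
from $c$ to its present colour. Otherwise the arm lies in $L_0$, and we
copy its colours from a colouring which shows that $c$ is feasible. Then
recolour the part of each branch that lies in $B$ level by level, along a
walk to the reference colour as before.

Write $P'=P_{R\setminus\{v\}}$. By the two observations, after the moves
$P'$ and $P_B$ each feasible colour appears at $v$ with probability at
least $\gamma=e^{-O(1+\sigma)}$, whatever the initial state. One more
application of $P'$ gives the entrywise inequality
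$P'P_BP'\ge\gamma P_R$. The difference $P'P_BP'-\gamma P_R$ is $1-\gamma$
times a transition matrix that preserves $\pi$. For $\bar f=f-P_Rf$ we
therefore have
\[
\|P_BP'\bar f\|^2=\langle\bar f,P'P_BP'\bar f\rangle
\le(1-\gamma)\|\bar f\|^2,
\]
and hence
\[
\tfrac{\gamma}{2}\|\bar f\|\le\|\bar f-P_BP'\bar f\|
\le\|\bar f-P_B\bar f\|+\|\bar f-P'\bar f\|
=\D_B(f)^{1/2}+\D_{R\setminus\{v\}}(f)^{1/2}.
\]
Squaring and using $\D_B\le\D_{\Theta_v}$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and
Theorem~\ref{thm:general}]
Every region $R$ has a centroid, that is, a site whose removal leaves
components of size at most $|R|/2$. Split $R$ at the admissible site $v$
nearest to a centroid. A component of $R\setminus\{v\}$ that does not
contain this centroid has size at most $|R|/2$. A component that does
contain it avoids the path between the ports, so it has a single outgoing
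edge and will itself be split at a centroid. Starting from $R=V$, the
recursion therefore has depth $O(\log n)$, and each site is used for
exactly one split. Lemma~\ref{lem:split} and \eqref{eq:subadd} give
\[
\Var_\pi(f)\le n^{O(1+\sigma_\Delta(n))}\sum_v\D_{\Theta_v}(f).
\]
Now apply Lemma~\ref{lem:mix}. With Lemma~\ref{lem:spreadfluid} this
proves Theorem~\ref{thm:main}(i). With Lemma~\ref{lem:spreadall}, and a
slightly smaller $\delta$ to absorb a factor $\log n$, it proves
Theorem~\ref{thm:general}.
\end{proof}

\section{$H$-colourings of trees for freezing $H$}\label{sec:freezing}

Recall from Lemma~\ref{lem:criterion} that a freezing graph has no
universal colour. For each selectable cell $a$ we will build a tree whose
root can leave $S(a)$ only through a very unlikely colouring. When these
trees share a root, the root cannot lie in all the sets $S(a)$ at once,
and this creates a bottleneck.

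Fix an integer $m\ge2$, and put $d=qm$ and $\lambda=d\log(2q)$. A power
of a selector is a selector, so for each selectable cell $b$ we may choose
a rooted tree, the \emph{seed} of $b$, whose vector $g_b$ satisfies
\begin{equation}\label{eq:seed}
g_b(c)\le e^{-1}(2q)^{-d}g_b(b)
\quad\text{for all $c\notin b$ in the class of $b$.}
\end{equation}
Here and below, the value of a tree vector at a cell means its common
value on that cell.

Let $U_0(b)$ be the seed of $b$. For $j\ge1$ obtain $U_j(b)$ from the seed
of $b$ by joining its root to the roots of $m$ copies of $U_{j-1}(b')$,
for every neighbour $b'$ of $b$ in $K$. We call these at most $d$ new
neighbours the \emph{main children} of the root, and write $b_w$ for the
cell $b'$ that belongs to a main child $w$. The tree $U_j(b)$ has degree
bounded independently of $j$, and its size is at most a constant times
$d^j$. Let $u_j^b$ be its tree vector and put $Z_j(b)=u_j^b(b)$.

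Consider a colouring $x$ of $U_j(b)$ whose root colour is in the class of
$b$. Give the root the score $-\lambda$ if its colour lies in $b$, and the
score $1$ otherwise. Define the \emph{deviation} of $x$ recursively by
\[
\dev(x)=\max\Big\{0,\ \text{score of the root}+\sum_w\dev(x^w)\Big\},
\]
where $w$ runs over the main children and $x^w$ is the colouring of the
copy of $U_{j-1}(b_w)$ rooted at $w$. Each site contributes at most one
score to this recursion. So colourings at Hamming distance $r$ have
deviations that differ by at most $(1+\lambda)r$.

\begin{lem}\label{lem:force}
If the root colour of $x$ is not in $S(b)$ then $\dev(x)\ge m^j$.
\end{lem}

\begin{proof}
The root has score $1$ because $b\subseteq S(b)$, and this settles the
case $j=0$. For $j\ge1$, \eqref{eq:fix} gives a neighbour $b'$ of $b$ in
$K$ such that the root colour has no neighbour in $S(b')$. The inductive
hypothesis applies to all $m$ main children $w$ with $b_w=b'$.
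\end{proof}

\begin{lem}\label{lem:moment}
There is a constant $Q$, independent of $j$, such that the following holds
for all $j\ge k_0$, all selectable $b$ and all $c\in S(b)$. If $x$ is a
uniform colouring of $U_j(b)$ with root colour $c$, then
$\mathbf E[e^{\dev(x)}]\le Q$.
\end{lem}

\begin{proof}
Put $\Pi=\prod_wZ_{j-1}(b_w)$, where $w$ runs over the main children and
$\Pi=1$ if $j=0$. Every colour of $b$ has a neighbour in each $b_w$, so
$Z_j(b)\ge g_b(b)\Pi$. We first prove by induction on $j$ that, for every
$c$ in the class of $b$,
\begin{equation}\label{eq:upper}
u_j^b(c)\le Z_j(b)
\qquad\text{and}\qquad
\sum_{x:\,x_{\mathrm{root}}=c}e^{\dev(x)}\le2Z_j(b).
\end{equation}
The first inequality is an equality for $c\in b$. For $c\notin b$ it
follows from $u_j^b(c)\le g_b(c)q^d\Pi$ and \eqref{eq:seed}. For the
second, let $t$ be the score of the root and use
$e^{\dev(x)}\le1+e^t\prod_we^{\dev(x^w)}$. Summing over $x$ gives at most
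\[
u_j^b(c)+e^tg_b(c)(2q)^d\Pi.
\]
The last term is at most $g_b(b)\Pi\le Z_j(b)$, by the choice of $\lambda$
if $c\in b$ and by \eqref{eq:seed} if $c\notin b$. This proves
\eqref{eq:upper}.

Next we find constants $\rho_i\in(0,1]$, independent of $j$, such that
$u_j^b(c)\ge\rho_iZ_j(b)$ whenever $j\ge i$ and $c\in S_i(b)$. Take
$\rho_0=1$. If $j\ge i+1$ and $c\in S_{i+1}(b)$, then $c$ has a neighbour
in each $S_i(b_w)$, so $u_j^b(c)\ge g_b(c)\rho_i^d\Pi\ge\rho_i^d\Pi$. Also
$Z_j(b)\le g_b(b)q^d\Pi$ by \eqref{eq:upper}. We may therefore take
$\rho_{i+1}=(\rho_i/q)^d/\max_bg_b(b)$. The lemma holds with
$Q=2/\rho_{k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $m$ so large that $\log m/\log(qm)>1-\eta$. Identify the roots of
the trees $U_k(a)$, over all selectable cells $a$, with $k$ as large as
possible subject to having at most $n$ sites. Attach a path to the root to
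make the number of sites exactly $n$. The maximum degree is bounded in
terms of $H$ and $m$, and $d^k$ is within a constant factor of $n$. So
$M=m^k$ satisfies $M/n^{1-\eta}\to\infty$.

Consider the selectable cells $a$ in the class of the root. No colour is
universal, so the at most $q$ events $\{x_{\mathrm{root}}\notin S(a)\}$
cover $\Omega$. Hence one of these cells has
\[
0<p:=\pi\big(x_{\mathrm{root}}\in S(a)\big)\le1-1/q.
\]
Let $\dev(x)$ now denote the deviation of the restriction of $x$ to
$U_k(a)$, and put
\[
\mathcal A=\{x:\dev(x)\le M/2\},\qquad
\mathcal B=\{x:M/2<\dev(x)<M\}.
\]
By Lemma~\ref{lem:force} the root colour lies in $S(a)$ on both sets.
Given the root colour, the colouring of $U_k(a)$ is uniform. So
Lemma~\ref{lem:moment} and Markov's inequality give, for large $n$,
\[
\pi(\mathcal B)\le pQe^{-M/2}
\qquad\text{and}\qquad
p/2\le\pi(\mathcal A)\le p.
\]
For large $n$ we also have $(1+\lambda)n^{1-\eta}<M/2$. A colouring within
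Hamming distance $n^{1-\eta}$ of $\mathcal A$ then lies in
$\mathcal A\cup\mathcal B$. By Lemma~\ref{lem:bottle}, every
$n^{1-\eta}$-cautious chain needs at least a constant times $e^{M/2}$
updates to mix, and this exceeds $\exp(n^{1-\eta})$ for large $n$.
\end{proof}

\section{Undecidability of the dichotomy}\label{sec:undec}

We prove Theorem~\ref{thm:undec} by a reduction from the emptiness problem
for probabilistic automata. An instance consists of rational
column-stochastic $D\times D$ matrices $M_1,\dots,M_r$, a rational
probability vector $p$, a vector $f\in\{0,1\}^D$ and a rational number
$\theta\in(0,1)$. A word $i_1\dots i_\ell$, possibly empty, is
\emph{accepted} if
\[
f\cdot M_{i_\ell}\cdots M_{i_1}p>\theta.
\]
It is undecidable whether some word is accepted \cite{Paz,BC}.

We will construct a graph in which one particular set of colours is a
selectable cell exactly when some word is accepted. A word can be
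simulated along a path of a tree. The difficulty is that a tree may also
branch, and that an undirected graph allows the automaton to be run
backwards. We add two coordinates to the automaton to ensure that neither
can produce a false acceptance.

\subsection{An invariant cone}

Write vectors in $\mathbb R^{D+2}$ as $x=(x_1,x_2,y)$ with
$y\in\mathbb R^D$, and let $[\mu,\nu;y]$ stand for $(\mu+\nu,\mu-\nu,y)$.
The standard inner product is then
\[
[\mu,\nu;y]\cdot[\mu',\nu';y']=2\mu\mu'+2\nu\nu'+y\cdot y'.
\]
Put $L=D/\theta$. We define matrices $B_i$ by the first formula below, and
the second gives their transposes:
\[
B_i[\mu,\nu;y]=[\mu+L\nu,\,L\nu;\,M_iy],\qquad
B_i^{\top}[\mu,\nu;y]=[\mu,\,L\mu+L\nu;\,M_i^{\top}y].
\]
Let $\alpha=[1,0;\theta p]$ and $\beta=[\theta^2/2,\,D/\theta^2;\,-f]$.
Then
\begin{equation}\label{eq:word}
\beta\cdot B_{i_\ell}\cdots B_{i_1}\alpha
=\theta\left(\theta-f\cdot M_{i_\ell}\cdots M_{i_1}p\right),
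\end{equation}
which is negative exactly for accepted words. For $t>0$ consider the
convex cone
\[
\Gamma(t)=\{x:\ |x_2|\le x_1,\ \|y\|_1\le tx_1\}
=\{[\mu,\nu;y]:\ \mu,\nu\ge0,\ \|y\|_1\le t(\mu+\nu)\}.
\]
Let $\Gamma$ be the convex cone generated by $\Gamma(\theta^2)$ and all
the vectors $B_{i_\ell}\cdots B_{i_1}\alpha$, $\ell\ge0$.

\begin{lem}\label{lem:cone}
\begin{enumerate}[(i)]
\item The cone $\Gamma$ contains $\alpha$ and $\beta$, and is mapped into
itself by every $B_i$ and every $B_i^{\top}$.
\item If $x^1,\dots,x^k\in\Gamma$ then
$\prod_j(\one+x^j)-\prod_j(\one-x^j)\in\Gamma$, where the products are
taken coordinatewise.
\item We have $\beta\cdot B_1^{\top}\alpha>0$. If no word is accepted then
$\beta\cdot x\ge0$ for all $x\in\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\alpha\in\Gamma(\theta)$ and $\beta\in\Gamma(\theta^2)$. On
$\Gamma(t)$ the matrix $B_i$ does not decrease $\mu+\nu$ and does not
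increase $\|y\|_1$, so it preserves $\Gamma(t)$. It follows that $B_i$
preserves $\Gamma$ and that $\Gamma\subseteq\Gamma(\theta)$. The matrix
$B_i^{\top}$ multiplies $\mu+\nu$ by at least $L$ and $\|y\|_1$ by at most
$D$. It therefore maps $\Gamma(\theta)$ into $\Gamma(\theta^2)$.

(ii) The expression is twice the sum of $\prod_{j\in J}x^j$ over the sets
$J$ of odd size. The terms with $|J|=1$ lie in $\Gamma$. A coordinatewise
product of two or more vectors of $\Gamma(\theta)$ lies in
$\Gamma(\theta^2)$, as the first description of $\Gamma(t)$ shows.

(iii) For $x=[\mu,\nu;y]\in\Gamma(\theta^2)$ we have
\[
\beta\cdot x=\theta^2\mu+2D\theta^{-2}\nu-f\cdot y
\ge(2D\theta^{-2}-\theta^2)\nu\ge0.
\]
The vector $B_1^{\top}\alpha$ lies in $\Gamma(\theta^2)$ and has
$\nu=L>0$, which gives the first assertion. The second follows from the
same inequality and \eqref{eq:word}.
\end{proof}

\subsection{Construction of the graph}

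We first define a symmetric matrix $W$ with non-negative rational
entries. Its indices are pairs $(u,\phi)$, where $u$ is a \emph{type} and
$\phi$ belongs to the set $F=\{\pm e_1,\dots,\pm e_{D+2}\}$ of signed
standard basis vectors. We write $\sgn(\pm e_k)=\pm1$. The types are $3r$
\emph{letters} $(i,t)$, with $1\le i\le r$ and $t\in\mathbb Z_3$, and five
further types $\pin$, $\pin'$, $\src$, $\out$ and $\far$. The entries have
the form
\[
W\big((u,\phi),(u',\phi')\big)
=w(u,u')\big(1+J_{u,u'}(\phi,\phi')\big).
\]

To define $w$, put $N=3r+6$. Let $\iota(\pin)=1$ and $\iota(\pin')=N-1$,
and let $\iota$ number the letters, $\src$ and $\out$ bijectively by
$2,\dots,N-3$. For $u\ne\far$ put
\[
w(\pin,u)=\iota(u),\qquad w(\pin',u)=N-\iota(u).
\]
Put $w(\far,\out)=N$, $w(\far,\far)=1$, and $w(\far,u)=0$ for all other
$u$. Extend $w$ symmetrically and give it the value $1$ on all remaining
pairs. The function $J$ is given by
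\[
J_{u,u'}(\phi,\phi')=\begin{cases}
\epsilon\,\phi\cdot B_i\phi' & \text{if }u=(i,t+1)\text{ and }u'=(i',t),\\
\epsilon\,\phi\cdot\alpha & \text{if $u$ is a letter and }u'=\src,\\
\epsilon\,(\phi\cdot\beta)\sgn\phi' & \text{if $u$ is a letter and }u'=\out,\\
\sgn\phi\,\sgn\phi' & \text{if }u=u'=\out.
\end{cases}
\]
It is extended by $J_{u',u}(\phi',\phi)=J_{u,u'}(\phi,\phi')$ and is zero
on all other pairs. The rational number $\epsilon>0$ is chosen so that
$|J|\le1/2$ in the first three cases. Let $\out^+$ and $\out^-$ be the sets
of indices of type $\out$ with positive and negative sign. The only zero
entries of $W$ are those between $\out^+$ and $\out^-$, and those between
$\far$ and the types other than $\out$ and $\far$.

To obtain a graph, take a positive multiple $W'$ of $W$ whose entries are
even integers, and let $N'$ be its largest entry. The colours of $H$ are
the pairs $(c,i)$, where $c$ is an index of $W$ and $i\in\mathbb Z_{N'}$.
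Join $(c,i)$ to $(c',j)$ when the least non-negative residue of $i+j$ is
less than $W'(c,c')$. If $W(c,c')>0$ then $(c,i),(c',-i),(c,i+1)$ is a
walk, so $H$ is connected. It has loops, so it has a single class.

Each colour $(c,i)$ has exactly $W'(c,c')$ neighbours of the form
$(c',j)$. Hence the tree vectors of $H$ do not depend on $i$, and up to
positive factors they are given by \eqref{eq:rec} with $W$ in place of
$A$. From now on we regard them as functions of $(u,\phi)$ and regard
cells as sets of indices. Indices with equal rows in $W$ are equivalent,
so each of the sets $\pin$, $\far$, $\out^+$ and $\out^-$ lies within a
cell.

\begin{lem}\label{lem:no}
If no word is accepted then $H$ is fluid.
\end{lem}

\begin{proof}
For a tree vector $h$ and a letter $u$ put
$\xi_u(h)=\sum_{\phi\in F}h(u,\phi)\phi$. We show by induction on the tree
that
\begin{equation}\label{eq:inv}
\xi_u(h)\in\Gamma\text{ for every letter }u,
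\qquad\text{and}\qquad h(\out^+)\ge h(\out^-).
\end{equation}
This holds for $h=\one$. Let $h=\prod_jWh_j$, where each $h_j$ satisfies
\eqref{eq:inv}.

Fix a letter $u$. By the definition of $W$ we can write
$(Wh_j)(u,\phi)=\gamma_j(1+\phi\cdot x^j)$ with $\gamma_j>0$, where $x^j$
is a non-negative combination of vectors of the forms
\[
B_i\,\xi_{u'}(h_j),\qquad B_i^{\top}\xi_{u'}(h_j),\qquad\alpha,\qquad
\big(h_j(\out^+)-h_j(\out^-)\big)\beta.
\]
So $x^j\in\Gamma$ by Lemma~\ref{lem:cone}(i). The $k$th coordinate of
$\xi_u(h)$ is $h(u,e_k)-h(u,-e_k)$, and therefore
\[
\xi_u(h)=\Big(\prod_j\gamma_j\Big)
\Big(\prod_j(\one+x^j)-\prod_j(\one-x^j)\Big)\in\Gamma
\]
by Lemma~\ref{lem:cone}(ii). Similarly, $(Wh_j)(\out^+)-(Wh_j)(\out^-)$ is
a non-negative combination of $h_j(\out^+)-h_j(\out^-)$ and the numbers
$\beta\cdot\xi_{u'}(h_j)$. It is non-negative by
Lemma~\ref{lem:cone}(iii). Multiplying over $j$ completes the proof of
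\eqref{eq:inv}.

A selectable cell is the whole set of maximisers of a tree vector, so by
\eqref{eq:inv} none is contained in $\out^-$. A colour in $\out^+$
therefore has a neighbour in every selectable cell. It lies in every
$S_1(a)$, and $H$ is fluid by Lemma~\ref{lem:criterion}.
\end{proof}

\begin{lem}\label{lem:yes}
If some word is accepted then $H$ is freezing.
\end{lem}

\begin{proof}
Let $\mathcal V$ be the closure of the set of positive multiples of tree
vectors. It is closed under products and under $W$. If $h\in\mathcal V$ is
non-zero, then the indicator of its set of maximisers is the limit of
$(h/\max h)^k$ and also lies in $\mathcal V$.

We first show that the indicator $\one_u$ of each type lies in
$\mathcal V$. The function $W\one/|F|$ equals $\binom N2-2$ on $\pin'$ and
$\binom N2-(N-2)$ on $\pin$, and it is at most $3N$ elsewhere. Since
$N\ge9$, we get $\one_{\pin'}\in\mathcal V$. The maximisers of
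$W\one_{\pin'}$ are the indices of type $\pin$, so
$\one_{\pin}\in\mathcal V$. The function
$(W\one_{\pin})^j(W\one_{\pin'})^{N-j}$, for $0<j<N$, vanishes on $\far$
and is proportional to $\iota(u)^j(N-\iota(u))^{N-j}$ on the other types.
As $z^j(N-z)^{N-j}$ has its unique maximum on $[0,N]$ at $z=j$, we obtain
$\one_u$ for every $u\ne\far$. Finally $W\one_{\out}$ is proportional to
$w(\cdot,\out)$, which is largest on $\far$.

Call $x\in\mathbb R^{D+2}$ \emph{available} at a letter $u$ if
$\mathcal V$ contains $\one_u\,(1+\gamma\,\phi\cdot x)$ for some
$\gamma>0$. Multiplying $W\one_{\src}$ by $\one_u$ shows that $\alpha$ is
available at every letter. Suppose that $x$ is available at $(i',t)$.
Apply $W$ to the corresponding function, multiply by the indicator of a
type, and use $\sum_\phi\phi=0$ and $\sum_\phi(\phi\cdot x)\phi=2x$. We
find that $B_ix$ is available at $(i,t+1)$, that $B_{i'}^{\top}x$ is
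available at $(i,t-1)$, and that $\mathcal V$ contains
\[
\one_{\out}\,\big(1+\gamma'(\beta\cdot x)\sgn\phi\big)
\]
for some $\gamma'>0$. Following an accepted word and using \eqref{eq:word}
gives $\one_{\out^-}\in\mathcal V$. Taking $x=B_1^{\top}\alpha$ and using
Lemma~\ref{lem:cone}(iii) gives $\one_{\out^+}\in\mathcal V$.

Each of $\pin$, $\out^+$, $\far$ and $\out^-$ lies within a cell, and its
indicator is a limit of multiples of tree vectors. So each is a selectable
cell. In this order they induce a $4$-cycle with a loop at every vertex,
and this graph admits no fold. No other cell is adjacent to $\far$, so
sending all other selectable cells to $\pin$ retracts $K(H)$ onto the
cycle. By Lemma~\ref{lem:criterion}, $H$ is freezing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The graph $H$ is computable from the automaton. By Lemmas~\ref{lem:no}
and~\ref{lem:yes} it is freezing if and only if some word is accepted.
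\end{proof}

\end{document}
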